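\documentclass[letterpaper, 10pt, conference, onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}

\title{\LARGE \bf Dual control of contracting nonlinear systems under bounded measurement noise: sharp asymptotics of the minimax regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{corollary}[proposition]{Corollary}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}

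\begin{document}
\maketitle

\begin{abstract}
This paper determines the asymptotic cost of regulating a contracting nonlinear system to a set-point that depends on an unknown parameter. The cost is quadratic over a known horizon $T$, and there is no process noise. The measurement noise is an arbitrary sequence in a known convex body, of any size, that does not react to the random draws of the controller. Deterministic controllers have worst-case regret of order $T$, and we characterise the systems on which randomisation does better. If the parameter is identifiable through the dual effect, globally and to first order, the minimax regret is $(2\sqrt{c^*}+o(1))\sqrt{T}$. Here $c^*$ is the value of a game on an Observability Grammian between a causal probing law and a correlated noise law. For bearing-only Active Simultaneous Localisation and Mapping (SLAM) with one landmark, the constant is found in closed form in the limit of a small workspace.
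\end{abstract}

\section{INTRODUCTION}
The input of a system with unknown parameters determines both where the state goes and what the measurements reveal. Balancing these two roles is the \emph{dual control} problem of Feldbaum \cite{feldbaum}, see \cite{mesbah} for an overview. A common approach is to add an excitation requirement to Model Predictive Control (MPC), as in \cite{bruggemann}. In \cite{flayac}, which is our starting point, Flayac, Nair and Shames combine a lower bound on the Observability Grammian with fast Moving Horizon Estimation. For small noise and initial error, they obtain ultimate bounds on the state and the estimation error in terms of the noise amplitude. In \cite{kohler}, an adaptive MPC is shown to have a cumulative tracking error that scales with the noise energy, semi-globally if the system is open-loop stable. An energy gain is also the criterion of the randomised minimax controller of \cite{rantzer}. Such guarantees need no statistical model of the noise, but they allow an error that lasts as long as the noise does. They do not say whether this floor is unavoidable, nor how much observability is worth paying for. Two other lines of work give partial answers. First, random inputs are known to overcome arbitrary noise in linear regression \cite{goldenshluger}, \cite{granichin}, in stochastic optimisation \cite{polyak} and in semiparametric bandits \cite{krishnamurthy}, \cite{kim}. These results concern consistency and rates. Second, under stochastic noise, regret of order $\sqrt T$ is optimal for linear-quadratic control \cite{simchowitz}, and optimal exploration schedules for approximate regret models are derived in \cite{colin}, \cite{wang}. The closest result is \cite{gradina}, which finds the sharp constant over all policies for a scalar problem without dynamics. It is attained under Gaussian noise, after an oracle has removed the predictable part of the measurement.

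In this paper, we find the sharp constant for multivariable nonlinear dynamical systems under unknown-but-bounded measurement noise. The systems are contracting, the cost is quadratic and the noise does not react to the random draws of the controller. Theorem \ref{th:main} shows that the floor can be removed only by randomising, and exactly when parameters that call for different inputs cannot be confused through a constant sensor offset. Under a global and a first-order identifiability condition, it gives
\[
\text{minimax regret}=2\sqrt{c^*T}+o(\sqrt T),
\]
where $c^*$ is the worst-case value of the best product of probing cost and weighted inverse Grammian. This is a game version of least-costly experiment design \cite{bombois}. In contrast with \cite{flayac}, the Grammian retains only the part of the output sensitivity that the input can change. Three difficulties are specific to this setting. The best probe depends on a noise that has no law and may change at any time. The regulation error is itself an excitation, which the lower bound must not count twice. Finally, independent noise can underestimate $c^*$ by an arbitrarily large factor when the system has memory. Our tools include the centring of random inputs used in the works above, least favourable laws and the variational form of Fisher information \cite{huber}, approachability \cite{blackwell} and the van Trees inequality \cite{gill}. Unlike \cite{flayac} and \cite{kohler}, we do not cover systems that must be stabilised through the noisy sensor.

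Sections \ref{sec:not} and \ref{sec:setup} fix the notations and the problem. Section \ref{sec:est} introduces the identifiability conditions and a first estimator. Section \ref{sec:control} defines $c^*$ and builds controllers that approach it. Section \ref{sec:regret} proves the matching lower bound and the main theorem. Section \ref{sec:slam} treats bearing-only Active SLAM.

\section{NOTATIONS}\label{sec:not}
For a vector, a matrix or a finite sequence of these, $\|\cdot\|$ is the square root of the sum of the squares of all entries. We write $\|x\|_Q^2=x^\top Qx$. Closed balls are written $\bar B(x,r)$, and $\Pi_{\mathcal A}$ is the projection on a closed convex set $\mathcal A$. A \emph{convex body} is a compact convex set with non-empty interior. The symbol $\nabla$ stands for a Jacobian, or for a column gradient when applied to a density. \emph{Smooth} means $\mathcal C^\infty$.

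The \emph{score} of a smooth, compactly supported probability density $q$ is $s=-\nabla q/q$ on $\{q>0\}$. By Taylor's formula, $\|\nabla q\|^2/q$ is bounded, so $s\in L^2(q)$ and $\sqrt q$ is Lipschitz.

The letter $K$ denotes positive constants that may change between occurrences and never depend on $T$. An event is \emph{overwhelming} if its complement has probability $O(T^{-2})$, uniformly in the parameter, the initial state and the noise.

\section{PROBLEM SETUP}\label{sec:setup}
We study the system
\begin{equation}\label{eq:sys}
x_{t+1}=f(x_t,u_t,\bar p),\qquad y_t=h(x_t,\bar p)+v_t,
\end{equation}
with input $u_t\in\cU$, unknown initial state $x_0\in\cX$ and unknown parameter $\bar p\in\cP\subset\mathbb R^{n_p}$. The noise $v=(v_t)_{t\ge1}$ is any sequence in $\cV\subset\mathbb R^{n_y}$. A noisy measurement of the state can be included in $h$.

\begin{assumption}\label{as:sys}
The sets $\cX,\cU,\cP,\cV$ are convex bodies, $0\in\operatorname{int}\cV$ and $f(\cX\times\cU\times\cP)\subset\cX$. The maps $f$ and $h$ are $\mathcal C^3$ near these sets. The system is \emph{contracting}: there are $K$ and $\lambda\in(0,1)$ such that, along every trajectory with values in these sets,
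\[
\|\nabla_xf(x_{k-1},u_{k-1},p)\cdots\nabla_xf(x_0,u_0,p)\|\le K\lambda^k\quad\text{for all }k\ge1.
\]
\end{assumption}

By convexity, the initial state is then forgotten at the rate $K\lambda^k$. The state is also Lipschitz in the parameter and in the input (for the supremum norm), uniformly in time. Each constant input $a\in\cU$ has a unique equilibrium $\bar x(a,p)\in\cX$, which is $\mathcal C^3$ by the implicit function theorem. We set $\nu=\max_{v\in\cV}\|v\|$.

\begin{assumption}\label{as:cost}
The desired input is given by a non-constant $\mathcal C^2$ map $u^*:\cP\to\operatorname{int}\cU$. With $x^*(p)=\bar x(u^*(p),p)$, the stage cost is
\[
\ell(x,u,p)=\|x-x^*(p)\|_Q^2+\|u-u^*(p)\|_R^2,\qquad Q\succeq0,\quad R\succ0.
\]
\end{assumption}

Both assumptions are in force throughout. A \emph{controller} chooses $u_t$ as a Borel function of $y_1,\dots,y_t$ and of a random seed $\omega$. The \emph{minimax regret} is
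\begin{equation}\label{eq:regret}
\cR_T=\inf_{\text{controllers}}\ \sup_{\bar p,\,x_0,\,v}\ \E\sum_{t=0}^{T-1}\ell(x_t,u_t,\bar p),
\end{equation}
where the expectation is over $\omega$ only. A controller that knew $\bar p$ would pay $O(1)$. We write $\cR_T^{\det}$ for the infimum over controllers that use no seed.

\begin{remark}\label{rem:error}
A state/error objective, in the spirit of \cite{flayac}, is a special case. Append the estimate $\hat p_t$ to the input, let it range over a ball containing $\cP$ in its interior, and append $p$ to $u^*(p)$. The cost then contains $\|\hat p_t-\bar p\|^2$.
\end{remark}

The steady-state price of an error is described by the matrices
\[
\Gamma(p)=\nabla_a\bar x(u^*(p),p),\qquad \Lambda(p)=R+\Gamma(p)^\top Q\,\Gamma(p),\qquad W(p)=\nabla u^*(p)^\top\Lambda(p)\nabla u^*(p).
\]
Indeed,
\begin{equation}\label{eq:steady}
\ell(\bar x(a,p),a,p)=\|a-u^*(p)\|^2_{\Lambda(p)}+O(\|a-u^*(p)\|^3).
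\end{equation}

\section{RANDOMISED PARAMETER ESTIMATION}\label{sec:est}
\subsection{Setup}
An \emph{experiment} is a pair $(a,u)\in\cU\times\cU^L$, for some $L\ge1$. It starts the system at $\bar x(a,p)$ and applies $u_0,\dots,u_{L-1}$. Let $Y(a,u,p)$ stack the outputs $Y_k=h(x_k,p)$, $1\le k\le L$. Put
\[
H(a,u,p)=\nabla_pY(a,u,p),\qquad \bar H(a,p)=\nabla_p\big[h(\bar x(a,p),p)\big].
\]
The blocks $H_k$ are bounded uniformly in $k$. The \emph{dual sensitivity} $G(u,p)$ is the matrix with blocks
\begin{equation}\label{eq:G}
G_k(u,p)=H_k(u^*(p),u,p)-\bar H(u^*(p),p),\qquad 1\le k\le L.
\end{equation}
It is the change in sensitivity caused by leaving the set-point. The block $G_k$ depends on the input only through $u_0,\dots,u_{k-1}$.

\begin{definition}
Parameters $p,p'$ are \emph{confusable} if there are constant vectors $v,v'\in\cV$ such that $Y_k(a,u,p)+v=Y_k(a,u,p')+v'$ for all experiments and all $k$. A unit vector $e$ is \emph{neutral} at $p$ if $G(u,p)e=0$ for all $L$ and all $u\in\cU^L$.
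\end{definition}

\begin{assumption}[Identifiability through the dual effect]\label{as:id}
No two distinct parameters are confusable, and no vector is neutral at any $p\in\cP$.
\end{assumption}

This assumption is used only where it is mentioned.

\subsection{Coarse estimation algorithm}
Let $m_T=\lceil\log^2T\rceil$, so that $\lambda^{m_T}$ decays faster than any power of $T$. For a finite family of experiments $(a^j,u^j)$ of lengths $L_j$, $1\le j\le J$, define
\[
\Phi(p,v)=\big(Y_{L_j}(a^j,u^j,p)+v\big)_{j\le J},\qquad (p,v)\in\cP\times\cV.
\]

\begin{proposition}\label{prop:coarse}
For each such family, a randomised procedure of fixed duration $O(T^{3/8}m_T)$ returns $(\tilde p,\tilde v)\in\cP\times\cV$ with the following property. For some $\bar v\in\cV$, on an overwhelming event,
\begin{equation}\label{eq:coarse}
\|\Phi(\tilde p,\tilde v)-\Phi(\bar p,\bar v)\|\le T^{-1/6}.
\end{equation}
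Under Assumption \ref{as:id}, the family can be chosen so that \eqref{eq:coarse} implies $\|\tilde p-\bar p\|\le KT^{-1/6}$.
\end{proposition}
\begin{proof}
Use $n=\lceil T^{3/8}\rceil$ blocks of length $m_T+\max_jL_j$. In block $b$, draw $j_b$ uniformly and independently. Hold the input $a^{j_b}$, and then apply $u^{j_b}$ so that it ends with the block. The last measurement of the block is
\[
y^{(b)}=Y_{L_{j_b}}(a^{j_b},u^{j_b},\bar p)+v^{(b)}+O(\lambda^{m_T}),
\]
where $v^{(b)}$ does not depend on the draws. Let $\bar v\in\cV$ be the average of the $v^{(b)}$, and let $\hat\Phi_j=\frac Jn\sum_b\mathbf 1\{j_b=j\}\,y^{(b)}$. Up to $O(\lambda^{m_T})$, $\hat\Phi$ is an average of independent bounded vectors and has mean $\Phi(\bar p,\bar v)$. By Hoeffding's inequality, $\|\hat\Phi-\Phi(\bar p,\bar v)\|\le T^{-1/6}/2$ except with probability $K\exp(-T^{1/24}/K)$. A Borel choice of a minimiser of $\|\hat\Phi-\Phi(p,v)\|$ then satisfies \eqref{eq:coarse}.

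Now let Assumption \ref{as:id} hold. If $H_k(a,u,p)e+w=0$ for all experiments and all $k$, then $G(u,p)e=0$ for all $u$. Hence $e=0$ and $w=0$. So finitely many experiments make $\nabla\Phi$ injective at $p$, and by compactness one finite family does so on all of $\cP$. Taylor's formula gives
\[
\|\Phi(p,v)-\Phi(p',v')\|\ge\|(p,v)-(p',v')\|/K
\]
for all pairs at distance less than some $r>0$. The other pairs form a compact set, and each of them is separated by some experiment. Adding finitely many experiments therefore extends the inequality to all pairs.
\end{proof}

\section{OBSERVABILITY SEEKING CONTROL UNDER BOUNDED NOISE}\label{sec:control}
We first define the price of information when the noise has a known law. We then show that this price can be secured against every noise sequence, and use it to build a controller.

\subsection{Observability Grammian of a probing law}
For $u\in\cU^L$, let $C(u,p)=\sum_{k\ge0}\ell(x_k,u_k,p)$, where $x_0=x^*(p)$ and $u_k=u^*(p)$ for $k\ge L$. The series converges uniformly, so $C$ is continuous.

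A \emph{probing law} is a Borel map $\kappa:\cV^L\to\cU^L$ whose component $\kappa_k$, $0\le k<L$, depends only on $v_1,\dots,v_k$. It may also depend on an independent seed. Let $\cQ_L$ be the set of smooth densities supported in $\cV^L$. If $v$ has density $q\in\cQ_L$ with score $s$, we set
\begin{equation}\label{eq:gram}
\zeta=G(\kappa(v),p)^\top s(v),\qquad \cO(\kappa,q,p)=\E[\zeta\zeta^\top],\qquad \bar C(\kappa,q,p)=\E\, C(\kappa(v),p).
\end{equation}

\begin{definition}[Price of information]\label{def:c}
With the convention $\inf\emptyset=+\infty$, let
\begin{equation}\label{eq:c}
c_L(p)=\sup_{q\in\cQ_L}\ \inf_{\kappa:\ \cO\succ0}\ \bar C(\kappa,q,p)\,\tr\big(W(p)\,\cO(\kappa,q,p)^{-1}\big),
\end{equation}
and let $c(p)=\inf_{L\ge1}c_L(p)$ and $c^*=\sup_{p\in\cP}c(p)$.
\end{definition}

The pair $(\bar C,\cO)$ is linear under random mixing of probing laws, and the product in \eqref{eq:c} is unchanged when this pair is rescaled. Dilating $\cV$ by a factor multiplies $c^*$ by the square of that factor.

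For a deterministic probing law $\kappa$ and a smooth map $\psi:\mathbb R^{Ln_y}\to\mathbb R^{n_p}$, put
\begin{equation}\label{eq:M}
D(v,p)=\nabla\psi(v)\,G(\kappa(v),p),\qquad M(v,p)=D(v,p)+D(v,p)^\top-\psi(v)\psi(v)^\top.
\end{equation}
The matrix $M$ is a substitute for the Grammian that makes sense for an individual noise sequence.

\begin{lemma}\label{lem:var}
(i) For every $q\in\cQ_L$, one has $\E\,M(v,p)=\cO(\kappa,q,p)-\E[(\psi-\zeta)(\psi-\zeta)^\top]$.

(ii) Suppose that no vector is neutral at $p_0$. There are $L_0$ and $K$ such that, for all $L\ge L_0$ and all $p$ near $p_0$, some probing law satisfies $\bar C\le K$ and $\cO\succeq I/K$ for every $q\in\cQ_L$. In particular, $c^*<\infty$ under Assumption \ref{as:id}.
\end{lemma}
\begin{proof}
The block $G_k(\kappa(v),p)$ does not depend on $v_k$. Integrating by parts in $v_k$ gives $\E[\nabla_{v_k}\psi\,G_k]=\E[\psi\,s_k^\top G_k]$. Summing over $k$ gives $\E D=\E[\psi\zeta^\top]$, which proves (i).

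For (ii), choose finitely many inputs $u^j$ of a common length $L_0$ such that the matrices $G^j=G(u^j,p)$ satisfy $\sum_jG^{j\top}G^j\succeq I/K$ near $p_0$. Pad them with $u^*(p)$ up to length $L$. This changes neither their cost nor the first $L_0$ blocks of $G$. Apply (i) to the constant law $u^j$ with $\psi(v)=G^{j\top}(v_1,\dots,v_{L_0})/(L_0\nu^2)$. Then $M\succeq G^{j\top}G^j/(L_0\nu^2)$ on $\cV^L$, so the Grammian has the same lower bound. A uniform mixture of the $u^j$ has the required properties. The last claim follows by compactness of $\cP$.
\end{proof}

\subsection{A robust observability constraint}
A \emph{test} is a pair $(\kappa,\psi)$ in which $\kappa$ is a continuous deterministic probing law and $\psi$ is smooth. Its \emph{payoff} against a probability measure $\mu$ on $\cV^L$ is
\[
F(\mu,p)=\int\big(C(\kappa(v),p),\,M(v,p)\big)\,d\mu(v).
\]
In the next statement, $\mu_i$ should be thought of as the empirical distribution of the noise in the $i$-th of $N$ successive epochs.

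\begin{proposition}\label{prop:robust}
Let $p_0\in\cP$ and $c'>c(p_0)$. There exist integers $L,N$, numbers $\delta,r_0>0$, tests $(\kappa^j,\psi^j)_{j\le J}$ with payoffs $F_j$, and a rule with the following properties. The rule computes bounded weights $\alpha_i\in\mathbb R_+^J$, $1\le i\le N$, as continuous functions of the past payoffs $F_j(\mu_l,p_0)$, $l<i$. For all $\mu_1,\dots,\mu_N$ and all $p\in\cP\cap\bar B(p_0,2r_0)$, the pair $(C^\circ,M^\circ)=\frac1N\sum_{i,j}\alpha_{ij}F_j(\mu_i,p)$ satisfies
\begin{equation}\label{eq:constraint}
C^\circ\le1,\qquad M^\circ\succeq\delta I,\qquad\tr\big(W(p)(M^\circ)^{-1}\big)\le c'.
\end{equation}
\end{proposition}
\begin{proof}
Until the last sentence, the parameter is $p_0$ and is omitted. Choose $L$ and $\eta\in(0,1)$ with $c_L<(1-\eta)^2c'$. The set
\[
\cS=\{(C,M):\ C<1,\ M\succ0,\ \tr(WM^{-1})<c'\}
\]
is open and convex.

\emph{Step 1: against each $\mu$, some finite non-negative combination of tests has its payoff in $\cS$.} Let $v$ have law $\mu$, and let $z$ be independent with a density in $\cQ_L$. Then $w=(1-\eta)v+\eta z$ has a density $q\in\cQ_L$. By \eqref{eq:c}, there is a probing law for which a positive multiple of $(\bar C,(1-\eta)^2\cO)$ lies in $\cS$. Since $\cS$ is open, this survives three approximations.

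First, replace the average over the seed by a finite convex combination of deterministic laws. Second, mollify each component of these laws in the variables on which it depends. This preserves causality and the convex constraint $\cU$, and $(\bar C,\cO)$ converges by dominated convergence. Third, for each law choose a smooth $\psi$ close to $\zeta$ in $L^2(q)$, and replace $\cO$ by $\E M(w)$ using Lemma \ref{lem:var}(i).

For each test $(\kappa,\psi)$ so obtained and each value of $z$, consider the test
\[
v\mapsto\kappa((1-\eta)v+\eta z),\qquad v\mapsto(1-\eta)\,\psi((1-\eta)v+\eta z).
\]
Its payoff against $\mu$, averaged over $z$, is $\E\big(C(\kappa(w)),(1-\eta)^2M(w)\big)$. Approximating this average by a finite convex combination proves the claim.

\emph{Step 2: finitely many tests suffice.} Payoffs are weakly continuous in $\mu$, and the set of probability measures on $\cV^L$ is weakly compact. So there are finitely many tests, a polytope $\mathcal A\subset\mathbb R_+^J$ and a compact convex set $\cS_0\subset\cS$ with the following property: for each $\mu$, some $\alpha\in\mathcal A$ has $F(\alpha,\mu):=\sum_j\alpha_jF_j(\mu)\in\cS_0$. The minimax theorem then gives, for every vector $\chi$,
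\begin{equation}\label{eq:black}
\min_{\alpha\in\mathcal A}\max_\mu\ \langle\chi,F(\alpha,\mu)\rangle\le\max_{S\in\cS_0}\langle\chi,S\rangle.
\end{equation}

\emph{Step 3: the rule.} We use a continuous version of Blackwell's strategy \cite{blackwell}. Let $\bar F_i$ be the average of $F(\alpha_l,\mu_l)$ over $l\le i$, and let $\chi_i=\bar F_i-\Pi_{\cS_0}\bar F_i$. Fix any $\alpha_1\in\mathcal A$ and set
\[
\alpha_{i+1}=\arg\min_{\alpha\in\mathcal A}\Big\{\max_\mu\langle\chi_i,F(\alpha,\mu)\rangle+\|\alpha\|^2/N\Big\}.
\]
The minimiser is unique, hence continuous in $\chi_i$. By \eqref{eq:black}, $\langle\chi_i,F(\alpha_{i+1},\mu_{i+1})-\Pi_{\cS_0}\bar F_i\rangle\le K/N$, with $K$ independent of $N$. For $i<N$, it follows that
\[
(i+1)^2\|\chi_{i+1}\|^2\le\|i\chi_i+F(\alpha_{i+1},\mu_{i+1})-\Pi_{\cS_0}\bar F_i\|^2\le i^2\|\chi_i\|^2+K.
\]
Thus $\|\chi_N\|^2\le K/N$. For $N$ large, $\bar F_N$ always lies in a fixed compact subset of $\cS$. Since $W$ and the payoffs are continuous in $p$, uniformly in $\mu$, \eqref{eq:constraint} holds near $p_0$.
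\end{proof}

\subsection{Dual controller with fast estimation}
Let Assumption \ref{as:id} hold and fix $c'>c^*$. Cover $\cP$ by finitely many of the balls $\bar B(p_0,r_0)$ given by Proposition \ref{prop:robust}. Then fix a small $\theta>0$. The controller has three phases.

\emph{Phase 1.} Compute $\tilde p$ by Proposition \ref{prop:coarse}. Select a ball of the cover that contains $\tilde p$, together with its tests and its rule. Hold $\tilde a=u^*(\tilde p)$ for $m_T$ steps.

\emph{Phase 2.} Run $n=N\lceil\sqrt{c'T}/(N\theta)\rceil$ blocks, grouped into $N$ equal epochs. Each block is a window of $L$ steps followed by $m_T$ steps at $\tilde a$. Let $i(b)$ be the epoch of block $b$, and let $u^b,y^b$ be the inputs and measurements of its window. Define the residuals
\[
r^b(p)=y^b-Y(\tilde a,u^b,p),\qquad\hat v^b=\Pi_{\cV^L}\,r^b(\tilde p).
\]
The weights $\alpha_i$ are obtained by applying the rule to the empirical distributions of the $\hat v^b$ in the earlier epochs. At the start of block $b$, draw $j_b=j$ with probability $\theta\alpha_{i(b)j}$ for $1\le j\le J$, and $j_b=0$ otherwise. If $j_b=0$, hold $\tilde a$. If not, apply $u^b=\kappa^{j_b}(\hat v^b)$, which can be done step by step by causality.

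\emph{Phase 3.} With the recorded inputs and weights held fixed, define
\[
\Psi(p)=\frac1{n\theta}\sum_{b=1}^n\sum_{j=1}^J\big(\mathbf 1\{j_b=j\}-\theta\alpha_{i(b)j}\big)\,\psi^j(r^b(p)).
\]
As in classical one-step estimation \cite{vaart}, perform a single Newton iteration, $\hat p=\tilde p-\nabla\Psi(\tilde p)^{-1}\Psi(\tilde p)$. Take $\hat p=\tilde p$ if the Jacobian is singular. Until time $T$, apply the constant input
\[
\hat a=\Pi_{\cU}\big[u^*(\tilde p)+\nabla u^*(\tilde p)(\hat p-\tilde p)\big].
\]

\begin{proposition}\label{prop:upper}
Under Assumption \ref{as:id}, $\limsup_{T\to\infty}\cR_T/\sqrt T\le2\sqrt{c^*}$.
\end{proposition}
\begin{proof}
In this proof, $K$ does not depend on $\theta$. The terms $o(\cdot)$ are taken for fixed $\theta$, and are uniform in $\bar p$, $x_0$, $v$ and the draws. The stage cost is bounded, so Phase 1 and the complement of any overwhelming event contribute $o(\sqrt T)$. Condition on an outcome of Phase 1 with $\|\tilde p-\bar p\|\le KT^{-1/6}$. For large $T$, $\bar p\in\bar B(p_0,2r_0)$ and Phase 2 ends before time $T$.

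\emph{Step 1: the weights are almost deterministic.} The noise $v^b$ in window $b$ is now a deterministic vector, and
\[
r^b(\bar p)=v^b+O(\lambda^{m_T}),\qquad r^b(\tilde p)=v^b+o(1),\qquad\hat v^b=v^b+o(1).
\]
Let $\alpha_i^\circ$ be the deterministic weights that the rule would compute from the $v^b$. By uniform continuity, $\alpha_i=\alpha_i^\circ+o(1)$. Put $G^{bj}=G(\kappa^j(v^b),\bar p)$ and $G^{b0}=0$, and define
\begin{gather*}
C^\circ=\frac1n\sum_{b,j}\alpha^\circ_{i(b)j}\,C(\kappa^j(v^b),\bar p),\qquad
D=\frac1n\sum_{b,j}\alpha^\circ_{i(b)j}\nabla\psi^j(v^b)\,G^{bj},\\
\Sigma=\frac1n\sum_{b,j}\alpha^\circ_{i(b)j}\,\psi^j(v^b)\psi^j(v^b)^\top.
\end{gather*}
Then $C^\circ$ and $M^\circ=D+D^\top-\Sigma$ satisfy \eqref{eq:constraint} at $\bar p$. In particular, $D+D^\top\succeq\delta I$, so $\|D^{-1}\|\le K$. Expanding $(D^{-1}-(M^\circ)^{-1})M^\circ(D^{-1}-(M^\circ)^{-1})^\top\succeq0$ gives
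\begin{equation}\label{eq:sandwich}
D^{-1}\Sigma D^{-\top}=D^{-1}+D^{-\top}-D^{-1}M^\circ D^{-\top}\preceq(M^\circ)^{-1}.
\end{equation}

\emph{Step 2: cost of probing.} During block $b$, the state stays within $KT^{-1/6}$ of the trajectory that defines $C(u^b,\tilde p)$. So the block costs at most $C(u^b,\tilde p)+Km_TT^{-1/6}$. Moreover, $C(u^b,\tilde p)$ is zero if $j_b=0$, and equals $C(\kappa^{j_b}(v^b),\bar p)+o(1)$ otherwise. The expected cost of Phase 2 is thus at most
\[
n\theta C^\circ+o(n)\le\sqrt{c'T}+o(\sqrt T).
\]

\emph{Step 3: estimation error.} Let $\Psi^\circ$ be $\Psi(\bar p)$ with $r^b(\bar p)$ replaced by $v^b$. The two differ by $o(T^{-1})$. The vector $\Psi^\circ$ is a sum of martingale differences, and at most one indicator is non-zero in each block. Hence
\begin{equation}\label{eq:cov}
\E[\Psi^\circ\Psi^{\circ\top}]\preceq(\Sigma+o(1)I)/(n\theta).
\end{equation}
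Let $\mathbf H$ stack $L$ copies of $\bar H(\tilde a,\tilde p)$. By \eqref{eq:G}, $\nabla r^b(\tilde p)=-\mathbf H-G^{bj_b}+o(1)$, so
\[
\nabla\Psi(\tilde p)=-\frac1{n\theta}\sum_{b,j}\big(\mathbf 1\{j_b=j\}-\theta\alpha_{i(b)j}\big)\nabla\psi^j(v^b)\big(\mathbf H+G^{bj_b}\big)+o(1).
\]
Given the past, the terms of block $b$ that contain $\mathbf H$ have mean zero. The other terms of that block have total mean $\theta\sum_j\alpha_{i(b)j}\nabla\psi^j(v^b)G^{bj}$, up to an error of at most $K\theta^2$. Both in this sum and in $\Psi^\circ$, the normalised increments are bounded by $K/(n\theta)$. Azuma's inequality therefore shows that the event
\[
\|\nabla\Psi(\tilde p)+D\|\le K\theta,\qquad\|\Psi^\circ\|\le T^{-1/6}
\]
is overwhelming. The second derivatives of $\Psi$ are bounded by $K/\theta$, and $\|\tilde p-\bar p\|^2=o(T^{-1/4})$. On this event and for small $\theta$, Taylor's formula gives
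\[
\|\hat p-\bar p-D^{-1}\Psi^\circ\|\le K\theta\|\Psi^\circ\|+o(T^{-1/4}).
\]

\emph{Step 4: cost of regulation.} On the same event, the projection on $\cU$ is inactive for large $T$, and $\hat a-u^*(\bar p)=\nabla u^*(\bar p)(\hat p-\bar p)+o(T^{-1/4})$. The transient of Phase 3 costs at most $K$. By \eqref{eq:steady}, \eqref{eq:cov}, \eqref{eq:sandwich} and \eqref{eq:constraint}, the expected cost of Phase 3 is at most
\[
\frac T{n\theta}\Big(\tr\big(W(\bar p)D^{-1}\Sigma D^{-\top}\big)+K\theta\Big)+o(\sqrt T)\le\sqrt{c'T}+K\theta\sqrt T+o(\sqrt T).
\]
Add the three phases. Let $T\to\infty$, then $\theta\to0$, and finally $c'\downarrow c^*$.
\end{proof}

\section{MINIMAX REGRET}\label{sec:regret}
\subsection{Lower bound}
We split the input of an arbitrary controller into a slow baseline and a probe. The costs of the two parts essentially add up. A small, slowly varying noise hides the information in the baseline, so the probe alone must make the baseline accurate.

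The first lemma is an approximate superposition principle that does not require small probes.

\begin{lemma}\label{lem:super}
Let $p,p_0\in\cP$, $\varepsilon\in[0,1]$, $a_0=u^*(p_0)$, $a_1,\dots,a_L\in\cU$ and $u\in\cU^L$. Put $d_k=u_k-a_k$, and suppose that $u_k^0=a_0+(1-\varepsilon)d_k\in\cU$ for all $k<L$. Let $x_k$ be the states of the experiment $(a_0,u)$ with parameter $p$. Let $x^*(p_0)+\xi_k$ be the states of $(a_0,u^0)$ with parameter $p_0$. Then, with $K$ independent of $L$,
\[
\|\xi\|+\|G(u^0,p_0)\|\le K\|d\|.
\]
Moreover, with $\varpi=\varepsilon+\|p-p_0\|+\max_k\|a_k-a_0\|$, the two sequences
\[
x_k-\bar x(a_k,p)-\xi_k,\qquad H_k(a_0,u,p)-\bar H(a_k,p)-G_k(u^0,p_0),\qquad 1\le k\le L,
\]
have norm at most $K\varpi\|d\|+K\|(a_{k+1}-a_k)_{k<L}\|$.
\end{lemma}
\begin{proof}
Adjoin the sensitivity $S=\nabla_px$ to the state. It obeys $S^+=\nabla_xf\,S+\nabla_pf$. The extended state $X=(x,S)$ has $\mathcal C^2$ dynamics and equilibria $\bar X=(\bar x,\nabla_p\bar x)$, and it stays uniformly bounded when started at one of them. Its Jacobian is block triangular, with diagonal blocks given by $\nabla_xf$. Products of $k$ successive Jacobians are therefore bounded by $K\lambda_1^k$ for some $\lambda_1<1$. So the variational equation has finite $\ell_2$ and $\ell_\infty$ gains, uniformly in $L$.

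For $(\sigma,\tau)\in[0,1]^2$, let $p_\tau=(1-\tau)p+\tau p_0$. Let $X_k(\sigma,\tau)$ be the trajectory with parameter $p_\tau$, initial state $\bar X(a_0,p_\tau)$ and input
\[
(1-\tau)(a_k+\sigma d_k)+\tau\big(a_0+\sigma(1-\varepsilon)d_k\big)\in\cU.
\]
The derivative $\partial_\sigma X$ starts at zero and has forcing at most $K\|d_k\|$, so $\|\partial_\sigma X\|\le K\|d\|$. The derivative $\partial_\tau X$ has initial value and forcing at most $K\varpi$, so $\max_k\|\partial_\tau X_k\|\le K\varpi$. The mixed derivative starts at zero and has forcing at most $K\varpi(\|\partial_\sigma X_k\|+\|d_k\|)$, so $\|\partial_\sigma\partial_\tau X\|\le K\varpi\|d\|$. The same three bounds hold for the $\mathcal C^2$ output $H=\nabla_xh\,S+\nabla_ph$.

Integrating in $\sigma$ at $\tau=1$ proves the first claim. Integrating the mixed derivative over the square bounds the two sequences by $K\varpi\|d\|$, provided that $\bar X(a_k,p)$ is replaced by $X_k(0,0)$.

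It remains to compare these two states. Interpolate linearly between the input $(a_j)_{j<k}$ and the constant input $a_k$, starting each trajectory at the equilibrium of its first input. This gives
\[
\|X_k(0,0)-\bar X(a_k,p)\|\le K\sum_{j<k}\lambda_1^{k-j}\|a_j-a_k\|\le K\sum_{j<k}\lambda_1^{k-j}\|a_{j+1}-a_j\|.
\]
Young's convolution inequality concludes the proof.
\end{proof}

The second lemma rests on the score identity behind Stam's inequality \cite{stam}.

\begin{lemma}\label{lem:absorb}
Let $v=Az+v'$, where $A$ is a constant matrix and $z,v'$ are independent. Suppose that $v$ and $z$ have smooth, compactly supported densities, with scores $s$ and $s_z$. Then, for any bounded Borel matrix function $b$ of $v$,
\[
\E[(Ab)^\top ss^\top Ab]\preceq\E[b^\top s_zs_z^\top b].
\]
Suppose also that $z$ has i.i.d.\ blocks $z_i$ with score $s_0$, and that the block $b_i$ does not depend on the $z_j$ with $j\ge i$. Then $\E\|(Ab)^\top s\|^2\le\E\|s_0\|^2\;\E\|b\|^2$.
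\end{lemma}
\begin{proof}
For a smooth scalar function $\varphi$, integration by parts shows that $\E[\varphi(v)s_z]$ and $\E[\varphi(v)A^\top s]$ both equal the mean gradient of $\varphi$ multiplied by $A^\top$. Thus $A^\top s=\E[s_z\,|\,v]$, and Jensen's inequality gives the first claim. For the second, the terms $b_i^\top s_0(z_i)$ are martingale differences, and $b_i$ is independent of $z_i$.
\end{proof}

\begin{proposition}\label{prop:lower}
Let $p_0\in\cP$. If no vector is neutral at $p_0$, then $\liminf_T\cR_T/\sqrt T\ge2\sqrt{c(p_0)}$. If $e$ is neutral at $p_0$ and $\nabla u^*(p_0)e\ne0$, then $\cR_T/\sqrt T\to\infty$.
\end{proposition}
\begin{proof}
In the first case, we may suppose that $c(p_0)>0$. Fix $c'\in(0,c(p_0))$. Since $c_T(p_0)>c'$, we can choose $q\in\cQ_T$ for which the infimum in \eqref{eq:c} is at least $c'$. In the second case, take any $q\in\cQ_T$. Fix a controller and a small $\eta>0$, and set
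\[
r=\eta^3,\qquad m=\lceil\eta^{-5}\rceil,\qquad\gamma=\eta^8.
\]
The constants $K$ do not depend on $\eta$, $q$ or the controller, whereas $K_\eta$ may depend on $\eta$. The matrices $\Gamma,\Lambda,W$ are evaluated at $p_0$.

\emph{Step 1: a random instance.} Draw $p$ from a smooth density $q_{\cP}$ supported in $\operatorname{int}\cP\cap\bar B(p_0,r)$. Let $a_0=u^*(p_0)$ and $x_0=\bar x(a_0,p)$. For $1\le t\le T$, let $t'=m\lfloor(t-1)/m\rfloor$ and
\begin{equation}\label{eq:noise}
v_t=(1-3\eta)w_t+\eta z^1_t+\eta z^2_{t'}+\eta z^3\in\cV.
\end{equation}
Here $w$ has density $q$, and the $z^1_t,z^2_{t'},z^3$ have one fixed density in $\cQ_1$. These variables, $p$ and $\omega$ are all independent. Let $\mathcal J$ be the total cost up to time $T-1$. The worst-case expected cost of the controller is at least $\E\mathcal J$.

\emph{Step 2: baseline and probe.} Let $K_1$ be a Lipschitz constant of $u^*$, and let $\mathcal B=\bar B(a_0,K_1r)$. Then $u^*(p)\in\mathcal B\subset\cU$. With the projection taken in the norm $\|\cdot\|_\Lambda$, define
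\[
d_t=u_t-a_t,\qquad a_{t+1}=\Pi_{\mathcal B}(a_t+\gamma d_t),\qquad\beta_t=a_t-u^*(p),\qquad 0\le t<T.
\]
Note that $\|a_{t+1}-a_t\|\le K\gamma\|d_t\|$ and $\|\beta_t\|\le Kr$. Set $\varepsilon=K_1r/\operatorname{dist}(a_0,\partial\cU)$ and
\[
u^0_t=a_0+(1-\varepsilon)d_t=(1-\varepsilon)u_t+\varepsilon\Big[a_0+\frac{1-\varepsilon}{\varepsilon}(a_0-a_t)\Big]\in\cU.
\]
The map $w\mapsto u^0$ is a probing law of length $T$, with seed $(p,\omega,z^1,z^2,z^3)$. Let $\cO$ be its Grammian at $(q,p_0)$, and put
\[
Z_1=\E\,C(u^0,p_0),\qquad Z_2=\E\sum_{t<T}\|\beta_t\|^2_\Lambda.
\]
Since $R\succ0$, we have $\E(\|d\|^2+\|\beta\|^2)\le K(Z_1+Z_2)$.

\emph{Step 3: the two costs add up.} We use Lemma \ref{lem:super}, with $\varpi\le Kr$, and the expansion $\bar x(a_t,p)-x^*(p)=\Gamma\beta_t+O(r\|\beta_t\|)$. They give
\[
\mathcal J\ge\sum_{t<T}\Big(\|\xi_t+\Gamma\beta_t\|_Q^2+\|(1-\varepsilon)d_t+\beta_t\|_R^2\Big)-Kr\big(\|d\|^2+\|\beta\|^2\big).
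\]
After expansion, the squares sum to at least $C(u^0,p_0)-K+\sum_t\|\beta_t\|^2_\Lambda$. For the cross terms, linearise $f$ at the set-point of $p_0$, where $\Gamma=(I-\nabla_xf)^{-1}\nabla_uf$:
\[
\xi_t=(1-\varepsilon)\Gamma d_t-(I-\nabla_xf)^{-1}(\xi_{t+1}-\xi_t)+O(\|\xi_t\|^2+\|d_t\|^2).
\]
Pair this identity with $Q\Gamma\beta_t$ and sum over $t$. By summation by parts, the middle term contributes at most $K+K\gamma\|d\|^2$ in absolute value. The last term contributes at most $Kr\|d\|^2$. So the cross terms equal $2(1-\varepsilon)\sum_td_t^\top\Lambda\beta_t$, up to $K+Kr\|d\|^2$.

The projection is non-expansive, so $\|\beta_{t+1}\|_\Lambda\le\|\beta_t+\gamma d_t\|_\Lambda$. Squaring and summing gives $2\sum_td_t^\top\Lambda\beta_t\ge-K/\gamma-K\gamma\|d\|^2$. Altogether,
\begin{equation}\label{eq:add}
\E\mathcal J\ge(1-K\eta)(Z_1+Z_2)-K_\eta.
\end{equation}

\emph{Step 4: only the probe is informative.} Let $\tilde q$ be the density of the noise \eqref{eq:noise}, and let $s$ be its score. Given $\omega$, the input is a causal function of $y$. The map $y\mapsto y-Y(a_0,u,p)$ shifts each block by a function of the earlier blocks, so it is a bijection that preserves Lebesgue measure. Hence $(p,y)$ has density $q_{\cP}(p)\,\tilde q(y-Y(a_0,u,p))$. Its logarithmic gradient in $p$ is
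\[
\Xi=H(a_0,u,p)^\top s(v)+\nabla q_{\cP}(p)/q_{\cP}(p).
\]
Write $G=G(u^0,p_0)$ and $H_t=G_t+H_t^1+H^2_{t'}+H^3$, where
\[
H^3=\bar H(u^*(p),p),\qquad H^2_{t'}=\bar H(a_{t'},p)-H^3,
\]
and $H^1$ is the remainder. We have $\sum_t\|a_t-a_{t'}\|^2\le Km^2\gamma^2\|d\|^2$. With Lemma \ref{lem:super}, this gives the first of the bounds
\[
\|H^1\|^2\le K(r^2+m^2\gamma^2)\|d\|^2,\qquad\sum_{t'}\|H^2_{t'}\|^2\le K\big(\|\beta\|^2/m+m\gamma^2\|d\|^2+1\big),\qquad\|H^3\|\le K.
\]
In the second, each $t'$ is counted once. It follows from $\|H^2_{t'}\|\le K\|\beta_{t'}\|$ by comparing $\beta_{t'}$ with the next $m$ values of $\beta$.

Given $(p,\omega)$, the matrix $H^1_t$ depends only on the noise before time $t$, and $H^2_{t'}$ depends only on the noise before $z^2_{t'}$ first appears. We can therefore apply the second part of Lemma \ref{lem:absorb} to each pair $(H^i,z^i)$, with $b=H^i/\eta$. We apply its first part to $(G,w)$. This yields
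\[
\E\|\Xi-G^\top s\|^2\le K\eta^3(Z_1+Z_2)+K_\eta,\qquad\E[G^\top ss^\top G]\preceq(1-3\eta)^{-2}\cO.
\]
Now use $(x+y)(x+y)^\top\preceq(1+\eta)xx^\top+(1+\eta^{-1})\|y\|^2I$. For small $\eta$ and a suitable $K_\eta$,
\begin{equation}\label{eq:info}
\E[\Xi\Xi^\top]\preceq\Omega:=(1+K\eta)(\cO+\eta ZI),\qquad Z:=Z_1+Z_2+K_\eta.
\end{equation}

\emph{Step 5: the van Trees argument \cite{gill}.} Since $a_t$ is a function of $(y,\omega)$, integration by parts in $p$ gives $\E[\beta_t\Xi^\top]=U:=\E\nabla u^*(p)$. Expanding the second moment of $\beta_t-U\Omega^{-1}\Xi$ and using \eqref{eq:info}, we get $\E[\beta_t\beta_t^\top]\succeq U\Omega^{-1}U^\top$. As $\|U^\top\Lambda U-W\|\le Kr$,
\begin{equation}\label{eq:vt}
(1+K\eta)\,Z_2/T\ge\tr\big(W(\cO+\eta ZI)^{-1}\big)-K\eta^2/Z.
\end{equation}

In the first case, let $T\ge L_0$. Mix our probing law with the law of Lemma \ref{lem:var}(ii) in the proportions $1:K\eta Z$. Up to a common factor, the mixture has cost at most $Z_1+K\eta Z$ and Grammian at least $\cO+\eta ZI$. By the choice of $q$,
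\[
(Z_1+K\eta Z)\,\tr\big(W(\cO+\eta ZI)^{-1}\big)\ge c'.
\]
With \eqref{eq:vt}, this gives $(Z_1+K\eta Z)Z_2\ge(c'-K\eta)T$. The arithmetic-geometric mean inequality then gives $(1+K\eta)Z\ge2\sqrt{(c'-K\eta)T}$. Insert this in \eqref{eq:add}, and let $T\to\infty$, $\eta\to0$ and $c'\uparrow c(p_0)$.

In the second case, $\cO e=0$ and $e^\top We>0$. The trace in \eqref{eq:vt} is then at least $e^\top We/(\eta Z)$, so $Z^2\ge T/(K\eta)$ for small $\eta$. Let $T\to\infty$ and then $\eta\to0$ in \eqref{eq:add}.
\end{proof}

\subsection{Main result}
\begin{theorem}\label{th:main}
Under Assumptions \ref{as:sys} and \ref{as:cost}, the following hold.
\begin{enumerate}
\item $\liminf_T\cR_T^{\det}/T>0$.
\item If $u^*(p)=u^*(p')$ for all confusable $p,p'$, then $\cR_T=o(T)$. Otherwise, $\liminf_T\cR_T/T>0$.
\item If some $e$ is neutral at some $p$ and $\nabla u^*(p)e\ne0$, then $\cR_T/\sqrt T\to\infty$.
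\item If Assumption \ref{as:id} holds, then $0<c^*<\infty$ and
\[
\lim_{T\to\infty}\frac{\cR_T}{\sqrt T}=2\sqrt{c^*}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
If two instances with parameters $p$ and $p'$ produce the same inputs, their costs sum to at least
\begin{equation}\label{eq:two}
\tfrac12\,T\,\|u^*(p)-u^*(p')\|_R^2.
\end{equation}
We start such instances at $\bar x(a,p)$ and $\bar x(a,p')$ for a common $a$.

1) Choose $p,p'$ with $u^*(p)\ne u^*(p')$, so close that $Y_k(a,u,p)-Y_k(a,u,p')\in\cV$ for all experiments and all $k$. Let $u$ be the input produced by a deterministic controller under $p$ with zero noise. Under $p'$, the fixed noise sequence $Y(a,u,p)-Y(a,u,p')$ reproduces the same data. So \eqref{eq:two} applies.

2) For a confusable pair, the constant noises $v$ and $v'$ produce the same data for every seed, and \eqref{eq:two} gives the second claim. For the first, fix $\epsilon>0$. The pairs $(p,v),(p',v')$ with $\|u^*(p)-u^*(p')\|\ge\epsilon$ form a compact set, and each is separated by some experiment. So one finite family separates all of them by a positive margin. Run Proposition \ref{prop:coarse} with this family, and then hold $u^*(\tilde p)$. This gives $\limsup_T\cR_T/T\le K\epsilon^2$, with $K$ independent of $\epsilon$.

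3) This is the second part of Proposition \ref{prop:lower}.

4) The limit follows from Propositions \ref{prop:upper} and \ref{prop:lower}, and $c^*<\infty$ by Lemma \ref{lem:var}(ii). For positivity, let $q$ be a product of copies of one density. Lemmas \ref{lem:absorb} and \ref{lem:super} give $\tr\cO\le K\,\E\|G\|^2\le K\bar C$ for all $L$ and all probing laws. Hence $c(p)\ge\tr W(p)/K$, which is positive for some $p$.
\end{proof}

\begin{corollary}
Under Assumptions \ref{as:sys} and \ref{as:cost}, suppose that $u^*$ and all the $\nabla u^*(p)$ are injective, as for the state/error objective of Remark \ref{rem:error}. Then $\cR_T=O(\sqrt T)$ if and only if Assumption \ref{as:id} holds.
\end{corollary}
\begin{proof}
Combine items 2, 3 and 4 of Theorem \ref{th:main}.
\end{proof}

\begin{remark}
The restriction on the noise cannot simply be dropped. If the noise may depend on $\omega$, the proof of item 1 applies to each seed and the regret is linear. Knowledge of $T$ is needed only for the constant. Indeed, under Assumption \ref{as:id}, restarting the controller on horizons $2^i$ gives regret $O(\sqrt T)$ for all $T$. By the Borel--Cantelli lemma, the successive estimates $\tilde p$ then converge to $\bar p$ almost surely, for every fixed noise sequence in $\cV$.
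\end{remark}

\subsection{Evaluation of the constant}
For $q\in\cQ_1$ with score $s$, let $\mathcal I(q)=\E[ss^\top]$. When the input sets the next state directly, the game has a single step.

\begin{proposition}\label{prop:static}
Suppose that $f(x,u,p)=u$, and let $g(u)=\nabla_ph(u,p)-\nabla_ph(u^*(p),p)$. Then
\[
c(p)=c_1(p)=\sup_{q\in\cQ_1}\ \inf_{\mu}\ \int\|u-u^*(p)\|^2_{Q+R}\,d\mu\ \cdot\ \tr\Big(W(p)\Big[\int g^\top\mathcal I(q)\,g\,d\mu\Big]^{-1}\Big),
\]
where $\mu$ ranges over the probability measures on $\cU$ for which the inverse exists.
\end{proposition}
\begin{proof}
The formula for $c_1$ is Definition \ref{def:c}. Under the density $q^{\otimes L}$, the terms $g(u_{k-1})^\top s(v_k)$ of $\zeta$ are martingale differences. So $(\bar C,\cO)$ is $L$ times the one-step pair associated with the average $\mu$ of the laws of $u_0,\dots,u_{L-1}$. Thus $c_L\ge c_1$ for all $L$.
\end{proof}

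As an example, consider homing in $\mathbb R^n$ from squared range measurements. Take $h(x,p)=\|x-p\|^2$, $u^*(p)=p$, $Q+R=I$ and $\cV=[-\nu,\nu]$. Assumption \ref{as:id} holds, and $g(u)=-2(u-p)^\top$. Wirtinger's inequality applied to $\sqrt q$ gives the classical value $\inf_q\mathcal I(q)=\pi^2/\nu^2$. Also, $\tr S\,\tr S^{-1}\ge n^2$ for $S\succ0$, with equality for multiples of $I$. Hence $c^*=n^2\nu^2/(4\pi^2)$, and
\[
\cR_T\sim\frac{n\nu}{\pi}\sqrt T.
\]

For systems with memory, correlated noise laws are needed in \eqref{eq:c}.

\begin{proposition}\label{prop:lag}
Consider $x_{t+1}=\lambda x_t+\bar pu_t$ and $y_t=x_t+v_t$, with $0<\lambda<1$, $|u_t|\le1$ and $|v_t|\le\nu$. Let the stage cost be $u_t^2+(\hat p_t-\bar p)^2$. There is an absolute constant $K$ such that
\[
\nu^2(1-\lambda)/K\le c^*\le\nu^2(1-\lambda^2).
\]
Restricting \eqref{eq:c} to product densities would give a value of at most $\nu^2(1-\lambda)^2$.
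\end{proposition}
\begin{proof}
Here $W=1$ and $G_k=\lambda G_{k-1}+u_{k-1}$, with $G_k=0$ for $k\le0$. Moving $\hat p$ gives no information, so we may take $C=\|u\|^2$.

For a fixed input and any $q$, $\E[v_L\zeta]=G_L$, so $\cO\ge G_L^2/\nu^2$. The input $u_k=\lambda^{L-1-k}$ gives the upper bound as $L\to\infty$. For a product density, $\cO=\sum_kG_k^2\,\E s_k^2\ge\|G\|^2/\nu^2$. A constant input then gives the last claim as $L\to\infty$.

For the lower bound, we use a dyadic noise in the spirit of \cite{dekel}. Choose $N\ge0$ with $2^N\le(1-\lambda)^{-1}<2^{N+1}$, and let $k_i=1+2^i\lfloor(k-1)/2^i\rfloor$. Set $v_k=\sum_{i=0}^N\epsilon_iz_{i,k_i}$. The weights $\epsilon_i$ are proportional to $2^{i/4}$ and sum to one. The $z_{i,k_i}$ are i.i.d.\ with a fixed smooth density rescaled to $[-\nu,\nu]$. Write
\[
G_k=\sum_{i<N}(G_{k_i}-G_{k_{i+1}})+G_{k_N}.
\]
The term of level $i$ is constant on each dyadic interval of length $2^i$, and it is determined by the noise before that interval.

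We have $\|G\|\le2^{N+1}\|u\|$ and $\|(G_k-G_{k-1})_k\|\le2\|u\|$. By the Cauchy--Schwarz inequality, the squares of the values of level $i$, counted once per interval, sum to at most $K2^i\|u\|^2$. For $i=N$, this follows by comparing $G_{k_N}$ with the $2^N$ preceding values. Lemma \ref{lem:absorb}, applied at each level, gives
\[
\sqrt{\cO}\le K\nu^{-1}\sum_{i\le N}\epsilon_i^{-1}2^{i/2}\sqrt{\bar C}\le K\nu^{-1}2^{N/2}\sqrt{\bar C}
\]
for every $L$ and every probing law. Hence $\bar C/\cO\ge\nu^2(1-\lambda)/K$.
\end{proof}

\section{APPLICATION: BEARING-ONLY ACTIVE SLAM}\label{sec:slam}
We return to the planar robot of \cite{flayac}:
\[
x_{t+1}=x_t+\Delta u_t,\qquad y_t=\frac{\bar p-x_t}{\|\bar p-x_t\|}+v_t,\qquad\|v_t\|\le\nu.
\]
We take the initial position as known. The position is then known at all times, and its measurement is omitted. The robot must stay in the workspace $\bar B(0,\rho)$, and we assume that it can cross this workspace in one step. Taking the next position as the input puts the system in the form of Proposition \ref{prop:static}. The landmark $\bar p$ lies in a convex body $\cP$ disjoint from the workspace. The stage cost is $\|x_t\|^2+\|\hat p_t-\bar p\|^2$. This fits Remark \ref{rem:error} with $W=I$, up to a time shift that changes the total cost by $O(1)$.

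Let $j_0\approx2.4048$ be the first zero of the Bessel function $J_0$. Recall that $j_0^2$ is the first Dirichlet eigenvalue of the unit disc. We first show that anisotropic noise does not help the adversary.

\begin{lemma}\label{lem:disc}
If $\cV$ is the disc of radius $\nu$, then $\tr\mathcal I(q)^{-1}\le\nu^2/j_0^2$ for every $q\in\cQ_1$. Moreover, $\mathcal I(q)$ can be made arbitrarily close to $(2j_0^2/\nu^2)I$.
\end{lemma}
\begin{proof}
Rescale to $\nu=1$ and put $\phi=\sqrt q$, so that $\mathcal I=4\int\nabla\phi\nabla\phi^\top$. Smooth radial approximations of the first eigenfunction prove the second claim. For the first, rotate the axes so that $\mathcal I$ is diagonal. With $L^2$ norms, define the quadratic forms
\[
\mathsf E(\phi)=\|\partial_1\phi\|^2+\|\partial_2\phi\|^2,\qquad\mathsf D(\phi)=\|\partial_1\phi\|^2-\|\partial_2\phi\|^2,\qquad\mathsf F(\phi)=\mathsf E(\phi)-\tfrac{\pi^2}2\|\phi\|^2.
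\]
Let $\epsilon=\mathsf E(\phi)-j_0^2\ge0$ and $\delta=j_0^2-\pi^2/2<0.85$. Since $\tr\mathcal I^{-1}=\mathsf E/(\mathsf E^2-\mathsf D^2)$, we must prove that
\begin{equation}\label{eq:disc}
\mathsf D(\phi)^2\le\epsilon(\epsilon+j_0^2).
\end{equation}
Wirtinger's inequality on chords gives $|\mathsf D|\le\mathsf F$ on $H^1_0$. Hence $\mathsf D(\phi)^2\le(\epsilon+\delta)^2$. This implies \eqref{eq:disc} if $\epsilon\ge0.2$, because $\delta^2<0.2\,(j_0^2-2\delta)$.

Suppose that $\epsilon<0.2$. Split $\phi=\phi_++\phi_-$ into its even and odd parts under the exchange of the two coordinates. These parts are orthogonal for $\mathsf E$ and in $L^2$, and $\mathsf D(\phi_\pm)=0$. Since $|\mathsf D|\le\mathsf F$, it follows that $\mathsf D(\phi)^2\le4\,\mathsf F(\phi_+)\mathsf F(\phi_-)$. Here $\mathsf F(\phi_+)\le\epsilon+\delta<1.05$.

The function $\phi_-$ vanishes on a diameter, and each half-disc has width one. So $\mathsf E(\phi_-)\ge\pi^2\|\phi_-\|^2$, and
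\[
\epsilon\ge\mathsf E(\phi_-)-j_0^2\|\phi_-\|^2\ge(\pi^2-j_0^2)\|\phi_-\|^2.
\]
Consequently, $\mathsf F(\phi_-)\le\epsilon+\delta\|\phi_-\|^2\le1.21\,\epsilon$. Thus $\mathsf D(\phi)^2\le5.1\,\epsilon\le j_0^2\epsilon$, which proves \eqref{eq:disc}.
\end{proof}

\begin{corollary}\label{cor:slam}
For the problem above, let $\bar r=\max_{p\in\cP}\|p\|$. For every $\nu>0$, $\cR_T^{\det}$ is of order $T$, whereas $\cR_T/\sqrt T$ converges and
\[
\frac{2\nu\,\bar r(\bar r-\rho)}{j_0}\ \le\ \lim_{T\to\infty}\frac{\cR_T}{\sqrt T}\ \le\ \frac{2\nu\,\bar r^2}{j_0}.
\]
\end{corollary}
\begin{proof}
Let $r_x=\|p-x\|$, and let $P_x$ be the orthogonal projector on the normal to $p-x$. Then $\nabla_ph=-\nabla_xh=P_x/r_x$, so $g(x)=P_x/r_x-P_0/r_0$. Let $\varphi$ be the angle between $p$ and $p-x$.

If $p$ and $p'$ are confusable, differentiation at $x=0$ gives $p'=\pm p$. As $\cP$ is convex and does not contain $0$, $p'=p$. Next, take $x$ with $r_x=r_0$ and a small angle $\varphi>0$. Then $g(x)$ is $\sin\varphi/r_0$ times an orthogonal matrix. So no vector is neutral, and Assumption \ref{as:id} holds.

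The same probe has cost $4r_0^2\sin^2(\varphi/2)$ and $\tr\cO^{-1}=r_0^2\,\tr\mathcal I(q)^{-1}/\sin^2\varphi$. Letting $\varphi\to0$ and using Lemma \ref{lem:disc} gives $c(p)\le\nu^2r_0^4/j_0^2$.

Conversely, $\|x\|^2=(r_x-r_0)^2+2r_xr_0(1-\cos\varphi)$ and $\sin^2\varphi\le2(1-\cos\varphi)$. So, throughout the workspace,
\[
\|g(x)\|^2=\frac{(r_x-r_0)^2+2r_xr_0\sin^2\varphi}{r_x^2r_0^2}\le\frac{2\|x\|^2}{r_0^2(r_0-\rho)^2}.
\]
In Proposition \ref{prop:static}, let $\mathcal I(q)\to(2j_0^2/\nu^2)I$ and use $\tr\cO^{-1}\ge4/\tr\cO$. This gives $c(p)\ge\nu^2r_0^2(r_0-\rho)^2/j_0^2$. Theorem \ref{th:main} concludes the proof.
\end{proof}

The two bounds agree as $\rho/\bar r\to0$. In this limit, short displacements along the circle centred at the landmark are optimal probes. This is consistent with the circular arcs observed numerically in \cite{flayac}. Item 1 of Theorem \ref{th:main} adds that such manoeuvres must be randomised if the worst-case error is to vanish.

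\section{CONCLUSION}
For contracting nonlinear systems with bounded measurement noise that does not react to the controller, we have characterised when dual control can remove the noise floor. Under identifiability through the dual effect, the minimax regret is asymptotic to $2\sqrt{c^*T}$, where $c^*$ is the value of a game on the Grammian of the dual sensitivity. The constant is explicit for range-only homing and, for a small workspace, for bearing-only Active SLAM. In general it involves all window lengths, and the tests used by the controller come from a compactness argument, so no computational efficiency is claimed. Process noise, and systems that must be stabilised through the noisy sensor, are not treated.

\end{document}
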